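# Asynchronous Greedy Coordinate Descent with Exponentially Long Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much delay asynchronous greedy coordinate descent (Asy-GCD) can absorb when every thread owns one block of variables and the blocks have a small coupling $\rho$. Standard arguments allow staleness of order $1/\rho$. We show that the answer is $e^{\Theta(1/\rho)}$ if the updates of each thread arrive in order. The first part of the paper proves linear convergence with undamped steps for smooth convex objectives with box constraints. The condition on the delay is independent of the size and conditioning of the blocks. If $\rho$ is below a constant over the logarithm of the block condition number, no delay bound is needed at all. The second part gives quadratic examples that match these conditions up to constants. The tolerance drops to a polynomial in $1/\rho$ if updates may arrive out of order, or if greedy selection is replaced by cyclic selection.

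## 1 Introduction

Asynchronous solvers avoid idle time by letting threads compute with outdated information. The usual price is a step size that shrinks with the staleness $T$, or else a tight limit on $T$.

You et al. [17] introduced Asy-GCD and built a kernel SVM solver on it. Their theorem concerns randomly drawn blocks, a damped step, and $T=O(n^{1/4})$ for $n$ blocks. Their solver works differently. It binds each of its $n$ threads to a block, takes exact coordinate steps, and clusters the data so that the blocks interact weakly. This suggests a question: *how much delay does a weakly coupled partition buy?*

We measure the interaction by a number $\rho$. For two blocks of a kernel matrix, $\rho$ is the cosine of the angle between their spans in feature space. If each of $T$ missed updates is charged separately, one obtains the condition $\rho T\lesssim1$. In this paper, we show that the worst-case critical coupling is instead of order

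$$\frac{1}{\log\min\{T,\kappa\}+\sqrt R}. \tag{1}$$

Here $\kappa$ is the $\ell_1$ condition number of a block. The parameter $R$ bounds how long an incoming update stays partly written, and $R=1$ when messages are applied whole. To our knowledge, no earlier guarantee for this method has a logarithmic dependence on either $T$ or $\kappa$.

The reason is a property of the greedy rule. In general, $r$ unit coordinate steps can move the iterate a distance of order $r$ in the energy norm. Greedy steps move it only $O(\sqrt r)$, however ill-conditioned the block is. The errors that two such paths cause each other can add up only once per dyadic time scale.

Section 2 reviews earlier work. Section 3 gives the algorithm and the convergence theorems, Section 4 applies them to kernel SVM, and Section 5 gives the lower bounds. All proofs are in the appendix.

## 2 Related Work

**Greedy Coordinate Descent.** Nutini et al. [13] expressed the serial greedy rate through strong convexity in the $\ell_1$ norm, and [10] studied such rates under box constraints. Synchronous parallel greedy methods with clustered blocks appear in [8, 15]. The closest asynchronous work besides [17] is DICOD [12], which also combines owned blocks with undamped greedy steps. Its convergence theorem assumes that a message takes less time than one update.

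**Bounded Delays.** Deterministic analyses [2, 16] charge each missed update separately. For a quadratic with unit diagonal and exact steps, this argument requires $2T|Q_{ij}|<1$ for entries between blocks, and such entries can be as large as $\rho$. Randomized analyses [1, 3, 5, 6] gain from averaging over the sampled coordinate. Their bounds still involve the product of the delay and a coupling parameter. These parameters differ from ours, so on a given instance those results can apply where ours do not.

**Unbounded Delays.** For a linear system with unit diagonal, relaxation converges under all chaotic schedules if and only if the entrywise absolute value of $I-Q$ has spectral radius below one [4]. For identity blocks of size $m$, this can require $\rho<1/\sqrt m$, whereas our Theorem 3 requires $\rho\lesssim1/\log m$. If each update solves its block exactly, $\rho<1$ suffices by block contraction [2]. Two-stage methods [7] allow inexact solves, given enough inner iterations or a monotone or H-matrix structure. In our setting a thread may receive and publish after every coordinate step.

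**Techniques.** Examining a greedy run at a moment when its step is small goes back to Jones [9]. Lemma 2 is Young's point-removal argument [18] at the critical exponent. The logarithm is that of triangular truncation [11]. Its role in Gauss–Seidel, and the slowness of cyclic sweeps on cosine Gram matrices, are discussed in [14]. Our contributions are the variation bound for a greedy run with a moving target (Lemma 4), the resulting theorems, and the matching examples.

## 3 Asynchronous Greedy Coordinate Descent with Ordered Delays

The problem is

$$\min_{x\in\Omega}f(x),$$

where $f:\mathbb R^N\to\mathbb R$ is convex and continuously differentiable, and $\Omega$ is a product of closed intervals $\Omega_i$. The coordinates are partitioned into blocks $S_1,\dots,S_n$, and thread $s$ owns $S_s$.

**Notation:** We write $x^s$ for $x$ with the entries outside $S_s$ set to zero, and $\Omega^s=\{x^s:x\in\Omega\}$. The minimizer is $x^*$ and the optimal value is $f^*$.

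Algorithm 1 lists all updates in one sequence. The active thread and the delays may be chosen by an adversary who sees the iterates.

---

**Algorithm 1** Thread-bound Asy-GCD

---

**Input:** $x_0\in\Omega$, step size $\gamma$

For $k=0,1,\dots$:

1. Some thread $s_k$ reads possibly stale partial derivatives $\hat g_{k,i}$, $i\in S_{s_k}$.
2. It picks $(i_k,\delta_k)$ maximizing $-\hat g_{k,i}\delta-\delta^2/(2\gamma)$ over $i\in S_{s_k}$ and $(x_k)_i+\delta\in\Omega_i$.
3. $x_{k+1}\leftarrow x_k+\delta_ke_{i_k}$.

---

Step 2 is the GS-q rule [13]. It agrees with the projected-gradient rule (GS-r) of [17] when no candidate step is clipped by a bound. We make no claim about GS-r when the two differ.

**Assumption 1.**

1. *(**Coordinate Smoothness**) $|\nabla_if(x+\delta e_i)-\nabla_if(x)|\le L_{\max}|\delta|$ for all $x,i,\delta$, and $0<\gamma\le1/L_{\max}$.*

2. *(**Block Convexity**) Each block carries a norm $\|\cdot\|$, and there is $\mu>0$, such that for all $x$ and all $u$ supported on one block,*
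$$f(x+u)\ge f(x)+\langle\nabla f(x),u\rangle+\tfrac12\|u\|^2,\qquad \|u\|^2\ge\mu\|u\|_1^2.$$
*We put $\kappa=1/(\gamma\mu)$.*

3. *(**Coupling**) There is a symmetric nonnegative matrix $(c_{st})$, with zero diagonal and spectral norm $\rho$, such that*
$$|\langle\nabla f(x+v)-\nabla f(x),u\rangle|\le c_{st}\|u\|\|v\|$$
*for all $x$, all $u$ supported on $S_s$ and all $v$ supported on $S_t$, $s\ne t$.*

4. *(**Ordered Delivery**) $\hat g_{k,i}=\nabla_if\big(\sum_tx^t_{p_t(k,i)}\big)$, where $0\le p_t(k,i)\le k$ and $p_{s_k}(k,i)=k$. If $k<k'$ are updates of the same thread, then $p_t(k,i)\le p_t(k',i)$.*

5. *(**Bounded Tearing**) There is an integer $R\ge1$ with the following property. If $k'$ is the $R$-th or a later update of thread $s_k$ after $k$, then $p_t(k,i)\le p_t(k',i')$ for all $t,i,i'$.*

Item 5 holds with $R=1$ if $p_t(k,i)$ does not depend on $i$. The *staleness* is at most $T$ if $p_t(k,i)\ge k-T$ always holds.

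**Theorem 2** (Bounded delay). *Let Assumption 1 hold with staleness at most $T$. Cut the updates into rounds of length $T$. Suppose every thread makes at least $\tau\ge1$ and at most $\bar\tau\le T$ updates in each round. If*

$$\rho\,\max\{1+\ln\bar\tau,\ \sqrt R\}\le\frac1{200},$$

*then $x_k\to x^*$ and*

$$f(x_{\ell T})-f^*\le\Big(1+\frac1{10}\min\Big\{1,\frac\tau\kappa\Big\}\Big)^{-\ell}\big(f(x_0)-f^*\big).$$

**Theorem 3** (Unbounded delay). *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold with*

$$\rho\,\max\{1+\ln\kappa,\ \sqrt R\}\le c_0.$$

*Let $0=k_0<k_1<\cdots$ be such that every thread makes at least $14\kappa$ updates in each $[k_\ell,k_{\ell+1})$, and $p_t(k,i)\ge k_\ell$ whenever $k\ge k_{\ell+1}$. Then $x_k\to x^*$ and*

$$f(x_{k_\ell})-f^*\le2\,(9/16)^\ell\big(f(x_0)-f^*\big).$$

The times $k_\ell$ exist whenever all threads keep working and every update is eventually delivered.

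For $R=1$, Theorem 2 allows $T$ up to $\exp\big(\frac1{200\rho}-1\big)$ with the full step $\gamma=1/L_{\max}$. If the threads have comparable speeds, say $\tau\ge T/(2n)$, relative accuracy $\epsilon$ takes

$$O\big((n\kappa+T)\log(1/\epsilon)\big)$$

updates in total, so the delay enters additively.

To compare with the serial method, take a quadratic whose blocks all have $\ell_1$ strong convexity constant $\mu$. Adding their extremal vectors with random signs shows that the constant of the whole problem is at most $\mu/n$. The serial greedy bound of [13] is therefore of order at least $n\kappa\log(1/\epsilon)$. Relative to that bound, the speedup is linear for $T\le n\kappa$. We have not optimized the constants, and both theorems concern weak coupling only.

## 4 Application to Multi-core Kernel SVM

The dual SVM objective is $f(x)=\frac12x^TQx-\mathbf 1^Tx$ on a box. Suppose that $Q$ has unit diagonal and positive definite diagonal blocks $Q_{ss}$, as for a Gaussian kernel on distinct points. Then $\gamma=1$ is the exact coordinate step, and items 1–3 of Assumption 1 hold with

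$$\|u\|^2=u^TQu,\qquad c_{st}=\|Q_{ss}^{-1/2}Q_{st}Q_{tt}^{-1/2}\|_2. \tag{2}$$

**Gradient Maintenance.** In the solver of [17], a thread adds a multiple of one kernel column to a shared gradient by atomic writes, and finishes before its next update. Each gradient entry therefore contains a growing prefix of each thread's updates.

Number the updates by the moment their gradient scan ends, and compute each step from the value read in that scan. Item 4 then holds. Item 5 holds if the writing of a column into a block overlaps at most $R$ scans by that block's owner.

Alternatively, threads can send the pairs $(i,\delta)$ through first-in first-out queues, and each owner can apply them between scans. This gives $R=1$ however long the queues become.

**Variable Partitioning.** Consider the kernel $e^{-|a-b|}$ on distinct points of the real line, with blocks lying in intervals separated by gaps of length $\Delta$. Let $i\in S_s$ and $j\in S_t$ be the closest pair of points of two blocks. Then

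$$Q_{st}=Q_{ij}\,Q_{ss}e_ie_j^TQ_{tt}.$$

Hence $c_{st}=|Q_{ij}|\le e^{-\Delta|s-t|}$ and $\rho\le2/(e^\Delta-1)$, however densely the intervals are sampled. Charging each missed update separately allows $T<e^\Delta/2$. With queues, Theorem 2 allows $T$ doubly exponential in $\Delta$.

## 5 Lower Bounds

We now show that the logarithm and the square root in (1) are necessary, as are ordered delivery and the choice of selection rule.

**Theorem 4** (Non-convergence). *In each case below there is an unconstrained strongly convex quadratic with unit diagonal and two blocks, with $\rho$ given by (2), on which two alternating threads with $\gamma=1$ fail to converge to $x^*$.*

*(a) For odd $m\ge3$: Algorithm 1 under Assumption 1, with $T=m$, $R=1$, $\kappa\le2m$ and $\rho<\dfrac{\pi}{2\ln m}$.*

*(b) For odd $m\ge25$: Algorithm 1 under Assumption 1, with $T\le4m$, $R=2m$, $\kappa\le6m$ and $\rho<5/\sqrt m$.*

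*(c) For $m=2,4,8,\dots$: Algorithm 1 with reads that may omit any subset of the other thread's updates among the last $T=2m+1$, and $\rho<2/\sqrt T$.*

*(d) For odd $m\ge3$: cyclic instead of greedy selection in each block, under Assumption 1, with $T=m$, $R=1$, $\kappa\le2m$ and $\rho<\pi/m$.*

Fix upper bounds $T,\kappa,R$ with $\min\{T,\kappa\}$ large and $R\le\min\{T,\kappa\}$. Consider schedules in which every thread works in every round of length $T$. Theorems 2 and 3 give convergence when $\rho$ is below a constant multiple of (1). Parts (a) and (b) give failure at another constant multiple of (1). So (1) is the exact order of the critical coupling.

Part (c) shows that exponential tolerance is impossible in the inconsistent-read model of [17]. For large $m$, the instance and schedule of part (d) satisfy Theorem 2, so there the greedy rule converges linearly while the cyclic rule fails.

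These schedules keep many updates of one thread in transit, as queues do. They are not lower bounds for the atomic-write implementation, which has only one unfinished update per thread.

The mechanism behind (a) is visible for $m=3$. Take identity diagonal blocks and the off-diagonal block

$$\frac15\begin{pmatrix}1&2&-2\\2&1&2\\-2&2&1\end{pmatrix},\qquad\rho=\frac35.$$

A thread at $(1,1,1)$ that sees its partner at $(1,1,-1)$ reads the gradient $(2,1.2,0.8)$ and moves to $(-1,1,1)$. It next sees $(1,1,1)$, reads $(-0.8,2,1.2)$, and flips the second sign. This wave of sign flips never stops.

**Conclusions** With ordered, untorn delivery, a partition of coupling $\rho$ lets undamped Asy-GCD tolerate staleness $e^{\Theta(1/\rho)}$ in the worst case. The sharp constant in the exponent remains open, as does the behavior of the GS-r rule at active bounds.

## A Appendix

**Definition 1.**

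1. *For a fixed thread $s$, the letter $u$ denotes a vector supported on $S_s$, and $h$ a vector vanishing on $S_s$. Put $|h|=\sum_tc_{st}\|h^t\|$. Let $z(h)$ minimize $f(\cdot+h)$ over $\Omega^s$, and put*
$$\Gamma(u,h)=f(u+h)-f(z(h)+h),\qquad\Gamma_s(x)=\Gamma(x^s,x-x^s).$$

2. *The variation (2-variation) of a finite sequence is*
$$V(y)=\max_{j_0<j_1<\cdots}\Big(\sum_l\|y_{j_{l+1}}-y_{j_l}\|^2\Big)^{1/2}.$$
*For sequences of vectors $h$ we use $|\cdot|$ in place of $\|\cdot\|$. We write $H_r=\sum_{j=1}^r1/j$.*

3. *For update $k$, let $p_t(k)=\min_ip_t(k,i)$ and $\hat x_k=\sum_tx^t_{p_t(k)}$. The part of $\hat x_k$ outside $S_{s_k}$ is called the view. Let $q_k$ be the maximum in step 2 of Algorithm 1, and put*
$$\eta_k=\max_{i\in S_{s_k}}|\hat g_{k,i}-\nabla_if(\hat x_k)|,\qquad\varepsilon_k=5\gamma\eta_k^2,\qquad w_k=q_k+\varepsilon_k,$$
$$D_k=f(\hat x_k)-f(\hat x_k+\delta_ke_{i_k}).$$

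The variation is a seminorm, and it does not increase when terms are deleted or repeated. When the index range is cut into intervals sharing endpoints, $V$ is subadditive and $V^2$ is superadditive.

Changing one block of $h$ at a time in Assumption 1.3 and integrating from $u$ to $u'$ gives

$$|f(u'+h')-f(u+h')-f(u'+h)+f(u+h)|\le\|u'-u\|\,|h'-h|. \tag{3}$$

Assumptions 1.1 and 1.2 give $\|e_i\|^2\le L_{\max}$. They also give $|S_s|\le\kappa$. To see this, build a vector $u$ with entries $\pm1$ on $S_s$ one entry at a time, always taking a non-ascent sign for the function $f(x+u)-f(x)-\langle\nabla f(x),u\rangle$. Its final value is at most $|S_s|L_{\max}/2$ and at least $\mu|S_s|^2/2$.

**Lemma 1.** *Let $u\in\Omega^s$ and $x\in\Omega$.*

*(a) $\frac12\|u-z(h)\|^2\le\Gamma(u,h)$ and $\|z(h)-z(h')\|\le|h-h'|$.*

*(b) $\sqrt{\Gamma(u,h')}\le\sqrt{\Gamma(u,h)}+\sqrt2\,|h-h'|$.*

*(c) If $\rho<1/2$, then $f$ is strongly convex and*
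$$(1-\rho)\sum_s\Gamma_s(x)\le f(x)-f^*\le\frac{1-\rho}{1-2\rho}\sum_s\Gamma_s(x).$$

*Proof.* (a) The first inequality follows from block convexity and the optimality of $z(h)$. For the second, add the first inequality at $(z(h'),h)$ and at $(z(h),h')$, and use (3).

(b) By (3) and (a),
$$\Gamma(u,h')\le\Gamma(u,h)+\|u-z(h')\|\,|h-h'|\le\Gamma(u,h)+\sqrt{2\Gamma(u,h')}\,|h-h'|.$$
Now use the fact that $y^2\le a+by$ with $a,b\ge0$ implies $y\le\sqrt a+b$.

(c) Adding the blocks of a vector $v$ one at a time, (3) gives
$$\Big|f(x+v)-f(x)-\sum_s\big(f(x+v^s)-f(x)\big)\Big|\le\frac\rho2\sum_s\|v^s\|^2. \tag{4}$$
This holds at every base point, and with block convexity it proves strong convexity.

Let $d^2=\sum_s\|(x-x^*)^s\|^2$. Applied at $x^*$, (4) gives $f(x)-f^*\ge\frac{1-\rho}2d^2$. Applied at $x$, it gives $f(x)-f^*\le\sum_s\Gamma_s(x)+\frac\rho2d^2$. Together these give the upper bound.

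For the lower bound, take $v^s=z(x-x^s)-x^s$ in (4). By (a), $f^*\le f(x+v)\le f(x)-(1-\rho)\sum_s\Gamma_s(x)$. $\square$

**Lemma 2.** *For any $u_0,\dots,u_r$, any $h_0,\dots,h_{r-1}$ and any $0\le j^*<r$,*

$$\Big|\sum_{j<r}\big[f(u_{j+1}+h_j)-f(u_j+h_j)\big]-\big[f(u_r+h_{j^*})-f(u_0+h_{j^*})\big]\Big|\le H_{r-1}V(u)V(h).$$

*Proof.* We use induction on $r$. The case $r=1$ is trivial.

For $j\ne j^*$, let $j'$ be the neighbor of $j$ in the direction of $j^*$. The pairs $\{j,j'\}$ are distinct, so by Cauchy–Schwarz
$$\sum_{j\ne j^*}\|u_{j+1}-u_j\|\,|h_j-h_{j'}|\le V(u)V(h).$$
Choose the $j$ with the smallest term and replace $h_j$ by $h_{j'}$. By (3), the sum in the lemma changes by at most $V(u)V(h)/(r-1)$. Its terms $j$ and $j'$ now telescope into one. The new sum has $r-1$ terms and uses subsequences that still contain $u_0$, $u_r$ and $h_{j^*}$. $\square$

**Lemma 3.** *For every update $k$:*

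*(a) $\delta_k^2\le2\gamma q_k$.*

*(b) $0.9w_k-1.9\varepsilon_k\le D_k\le2.1w_k$. In particular, $D_k\ge-\varepsilon_k$ and $|D_k|\le2.1w_k$.*

*(c) If $i\in S_{s_k}$, $(x_k)_i+\theta\in\Omega_i$ and $\nu\ge1$ is real, then*
$$-\nabla_if(\hat x_k)\,\theta\le\nu w_k+\frac{0.55\,\theta^2}{\gamma\nu}.$$

*Proof.* The function of $\delta$ maximized in step 2 is $(1/\gamma)$-strongly concave and vanishes at the feasible point $0$. This gives (a).

For every $\delta$ we have $\eta_k|\delta|\le\varepsilon_k+\delta^2/(20\gamma)$, so $\eta_k|\delta_k|\le\varepsilon_k+0.1q_k$. Smoothness gives $D_k\ge q_k-\eta_k|\delta_k|$. Convexity gives $D_k\le q_k+\delta_k^2/(2\gamma)+\eta_k|\delta_k|$. This proves (b).

For (c), the step $\delta=\theta/\nu$ is feasible. By the greedy choice,
$$-\nabla_if(\hat x_k)\delta\le q_k+\frac{\delta^2}{2\gamma}+\eta_k|\delta|\le w_k+\frac{0.55\,\delta^2}\gamma.$$
Multiply by $\nu$. $\square$

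The next lemma is the main step.

**Lemma 4.** *Take $r\ge1$ consecutive updates of one thread, relabeled $0,\dots,r-1$. Let $u_0,\dots,u_r$ be the states of its block and $h_0,\dots,h_{r-1}$ its views. Put $V=V(u)$, $Z=V(h)$, $W=\sum_jw_j$ and $E=\sum_j\varepsilon_j$, and let $H\ge H_r$. Then:*

*(a) $V\le\sqrt{17W}+4HZ$.*

*(b) $\Gamma(u_r,h_{j^*})\le2.1\kappa W/r+E+HVZ$ for some $j^*$.*

*Proof.* (a) Fix $0\le a<b\le r$, and let $j^*$ minimize $w_j$ over $a\le j<b$. Let $c\in\{a,b\}$, and let $I$ be the set of updates between the states $u_c$ and $u_{j^*}$.

Suppose coordinate $i$ is updated $\nu_i\ge1$ times in $I$. By Cauchy–Schwarz, $\theta_i=(u_c-u_{j^*})_i$ satisfies $\theta_i^2/\nu_i\le\sum_{j\in I:\,i_j=i}\delta_j^2$. Apply Lemma 3(c) at update $j^*$ with $\nu=\nu_i$, and sum over $i$:

$$-\langle\nabla f(u_{j^*}+h_{j^*}),u_c-u_{j^*}\rangle\le\sum_{j\in I}(w_{j^*}+1.1q_j)\le2.1\sum_{j\in I}w_j.$$

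Lemmas 2 and 3(b) give

$$f(u_c+h_{j^*})-f(u_{j^*}+h_{j^*})\le2.1\sum_{j\in I}w_j+HV_cZ_c.$$

For $c=b$, the factors $V_c$ and $Z_c$ are the variations of $u$ on $[j^*,b]$ and of $h$ on $[j^*,b-1]$. For $c=a$, both are taken on $[a,j^*]$, and we append a null step with view $h_{j^*}$ before applying Lemma 2.

Adding the two displays and using block convexity, we get $\frac12\|u_c-u_{j^*}\|^2\le4.2\sum_Iw_j+HV_cZ_c$. Therefore

$$\|u_b-u_a\|^2\le16.8\sum_{j=a}^{b-1}w_j+4H(V_aZ_a+V_bZ_b).$$

Sum this over the intervals of a subdivision attaining $V$. Cauchy–Schwarz and superadditivity give $V^2\le17W+4HVZ$, which implies (a).

(b) Let $j^*$ minimize $w_j$ over the whole run, so that $w:=w_{j^*}\le W/r$. In Lemma 3(c) take $\nu=1+|\theta|\sqrt{0.55/(\gamma w)}$, or let $\nu\to\infty$ if $w=0$. The right side is then at most $w+2|\theta|\sqrt{0.55w/\gamma}$.

With $y=\|z(h_{j^*})-u_{j^*}\|_1$, block convexity now gives

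$$\Gamma(u_{j^*},h_{j^*})\le|S_s|w+2y\sqrt{0.55w/\gamma}-\frac\mu2y^2\le(|S_s|+1.1\kappa)w\le2.1\kappa w.$$

Finally, Lemma 2 and $D_j\ge-\varepsilon_j$ give $f(u_r+h_{j^*})-f(u_{j^*}+h_{j^*})\le E+HVZ$. $\square$

Both convergence theorems use rounds $[k_\ell,k_{\ell+1})$, with $k_\ell=\ell T$ in Theorem 2. Put $k_{-1}=0$. Every read in round $\ell$ then has $p_t(k,i)\ge k_{\ell-1}$. Let $V_{s,\ell}$ be the variation of $x_k^s$ over $k_\ell\le k\le k_{\ell+1}$, and put

$$V_\ell=\Big(\sum_sV_{s,\ell}^2\Big)^{1/2},\qquad U_\ell=V_{\ell-1}+V_\ell.$$

In particular, $V_{-1}=0$.

**Lemma 5.** *Fix a round $\ell$ and put $\bar Z_s=\sum_tc_{st}(V_{t,\ell-1}+V_{t,\ell})$.*

*(a) $\sum_s\bar Z_s^2\le\rho^2U_\ell^2$.*

*(b) Let $h_j=\sum_{t\ne s}x^t_{p_{t,j}}$, where each $p_{t,j}\in[k_{\ell-1},k_{\ell+1}]$ is nondecreasing in $j$. Then $V(h)\le\bar Z_s$. This covers the views of thread $s$ in the round.*

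*(c) The $\varepsilon_k$ of thread $s$ in the round sum to at most $5R\bar Z_s^2$.*

*Proof.* Part (a) follows from the definition of $\rho$. Part (b) follows from Minkowski's inequality, and it covers the views by ordered delivery.

For (c), let $o_{t,k}=\max_i\|x^t_{p_t(k,i)}-x^t_{p_t(k)}\|$. Assumption 1.3 gives $\eta_k\le\sqrt{L_{\max}}\sum_tc_{st}o_{t,k}$.

Split the thread's updates into $R$ classes by taking every $R$-th one. By Assumption 1.5, the intervals $[p_t(k),\max_ip_t(k,i)]$ within one class share at most endpoints. Hence $\sum_ko_{t,k}^2\le R(V_{t,\ell-1}+V_{t,\ell})^2$. Minkowski's inequality and $\gamma L_{\max}\le1$ finish the proof. $\square$

**Proof to Theorem 2**

*Proof.* Put $H=1+\ln\bar\tau$, $\beta=1/200$, $\omega=\min\{1,\tau/\kappa\}$ and $F_\ell=f(x_{k_\ell})-f^*$. Fix a round and write $U=U_\ell$. Let $W$ and $E$ be the sums of $w_k$ and $\varepsilon_k$ over all updates of the round. By Lemma 5,

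$$E\le5\beta^2U^2,\qquad H\sum_sV_{s,\ell}\bar Z_s\le\beta V_\ell U.$$

We first bound the change of the objective. For thread $s$, use the notation of Lemma 4, and let $h'_j$ be the true state of the other blocks at its $j$-th update. Its updates change $f$ by
$$\sum_j[f(u_{j+1}+h'_j)-f(u_j+h'_j)].$$
Prepend a null step with view $h_0$. Lemma 5(b) applies to $h_0,h'_0,h'_1,\dots$, so by Lemma 2 this sum is within $HV_{s,\ell}\bar Z_s$ of $f(u_r+h_0)-f(u_0+h_0)$. By Lemma 2 again, so is $-\sum_jD_j$. Summing over threads and using Lemma 3(b),

$$F_{\ell+1}\le F_\ell-0.9W+9.5\beta^2U^2+2\beta V_\ell U. \tag{5}$$

Next we bound $W$ from below in two ways. Lemma 4(a) and Minkowski's inequality give $V_\ell\le\sqrt{17W}+4\beta U$. By Cauchy–Schwarz,

$$W\ge V_\ell^2/18-16\beta^2U^2. \tag{6}$$

Lemma 1(b) gives $\Gamma_s(x_{k_{\ell+1}})\le\frac54\Gamma(u_r,h_{j^*})+10\bar Z_s^2$. Together with Lemmas 4(b) and 1(c), this yields

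$$F_{\ell+1}\le\frac{199}{198}\Big[\frac54\Big(\frac{2.1\kappa W}\tau+5\beta^2U^2+\beta U^2\Big)+10\beta^2U^2\Big]\le\frac{3\kappa W}\tau+2\beta U^2.$$

Multiplying by $\omega$, we obtain

$$3W\ge\omega F_{\ell+1}-2\beta U^2. \tag{7}$$

In (5), bound $0.6W$ by (6) and $0.3W$ by (7). Then use $2V_\ell U\le3V_\ell^2+V_{\ell-1}^2$ and $U^2\le2V_\ell^2+2V_{\ell-1}^2$:

$$\begin{aligned}\Big(1+\frac\omega{10}\Big)F_{\ell+1}+\frac{V_\ell^2}{30}&\le F_\ell+2\beta V_\ell U+(0.2+19.1\beta)\beta U^2\\&\le F_\ell+0.018V_\ell^2+0.008V_{\ell-1}^2.\end{aligned}$$

Since $\frac1{30}-0.018\ge1.1\times0.008$, it follows that

$$\Big(1+\frac\omega{10}\Big)\big(F_{\ell+1}+0.008V_\ell^2\big)\le F_\ell+0.008V_{\ell-1}^2.$$

As $V_{-1}=0$, this proves the rate. It also gives $V_\ell\to0$, so $x_k\to x^*$ by strong convexity. $\square$

**Proof to Theorem 3**

*Proof.* Put $K=\lceil14\kappa\rceil$ and $H=H_{2K}$. Since $\kappa\ge1$, we have $H\le5(1+\ln\kappa)$. Below, $C\ge1$ denotes absolute constants that do not depend on $c_0$.

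Fix a round $\ell$ and a thread $s$. Cut the thread's updates into segments $b=0,\dots,B-1$ with lengths in $[K,2K)$. Let $\bar u_b$ and $\bar h_b$ be the first state and first view of segment $b$. Let $\bar u_B$ and $\bar h_B$ be the last state and last view of the round. Put $G_b=\Gamma(\bar u_b,\bar h_b)$.

Let $V^{(b)},W_b,E_b$ be the quantities of Lemma 4 for segment $b$. Let $Z_b$ be the variation of the views from $\bar h_b$ to $\bar h_{b+1}$ inclusive, and put $P_b=E_b+H^2Z_b^2$. By Lemma 5,
$$\sum_bP_b\le P:=(5R+H^2)\bar Z_s^2.$$

We first show that each segment contracts the block gap. Lemma 4(a) gives
$$HV^{(b)}Z_b\le W_b/20+89H^2Z_b^2.$$
Lemmas 2 and 3(b) give $0.9W_b-1.9E_b\le G_b+HV^{(b)}Z_b$, and hence

$$0.85W_b\le G_b+89P_b. \tag{8}$$

By Lemmas 1(b) and 4(b),

$$G_{b+1}\le2\big(0.15W_b+E_b+HV^{(b)}Z_b\big)+4Z_b^2\le0.4W_b+182P_b\le\tfrac12G_b+230P_b.$$

Consequently,
$$G_B\le\tfrac12G_0+230P,\qquad\sum_{b\le B}G_b\le2G_0+460P.$$
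By (8) and Lemma 4(a), we also have $\sum_b(V^{(b)})^2\le C(G_0+P)$.

Next we bound the variation over the whole round. The variation of a sequence is at most twice its $\ell_2$ norm. Writing $\bar u_b=z(\bar h_b)+(\bar u_b-z(\bar h_b))$ and using Lemma 1(a), we get
$$V(\bar u)\le\bar Z_s+2\Big(2\sum_bG_b\Big)^{1/2}.$$
Any increment of $x^s$ splits into at most two increments inside segments and one increment of $\bar u$. Therefore

$$V_{s,\ell}^2\le3V(\bar u)^2+3\sum_b(V^{(b)})^2\le C(G_0+P).$$

By Lemma 1(b), $\sqrt{G_0}$ and $\sqrt{G_B}$ are within $\sqrt2\bar Z_s$ of $\sqrt{\Gamma_s(x_{k_\ell})}$ and $\sqrt{\Gamma_s(x_{k_{\ell+1}})}$, respectively. The values of $P$ for all threads sum to at most $30c_0^2U_\ell^2$. With $\Phi_\ell=(\sum_s\Gamma_s(x_{k_\ell}))^{1/2}$, Minkowski's inequality gives

$$\Phi_{\ell+1}\le\Phi_\ell/\sqrt2+Cc_0U_\ell,\qquad V_\ell\le C\Phi_\ell+Cc_0U_\ell.$$

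Fix this $C$, and put $c_0=1/(200C^2)$ and $a_\ell=(3/4)^\ell\Phi_0$. Suppose that $\Phi_\ell\le a_\ell$ and $V_{\ell-1}\le4Ca_\ell$, as is true for $\ell=0$. The second inequality gives $V_\ell\le3Ca_\ell=4Ca_{\ell+1}$. The first then gives
$$\Phi_{\ell+1}\le(1/\sqrt2+7/200)a_\ell\le a_{\ell+1}.$$
So both bounds hold for all $\ell$. Lemma 1(c) gives the rate, and $V_\ell\to0$ gives $x_k\to x^*$. $\square$

For the lower bounds, index $\mathbb R^m$ by $0,\dots,m-1$ and define the *wave*
$$v_k(i)=(-1)^{\lfloor(i-k)/m\rfloor},\qquad k\in\mathbb Z.$$
Thus $v_0=\mathbf 1$, $v_{k+m}=-v_k$, and $v_{k+1}$ arises from $v_k$ by flipping entry $k\bmod m$.

From now on, $k$ counts the updates of a single thread. A read has *lag* $d$ if update $k$ sees the other block as it was before that thread's update $k-d$, or sees its initial state if there is no such update. For alternating threads, lags of at most $d$ give staleness at most $2d+1$.

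**Lemma 6.** *Let $A$ be positive definite with unit diagonal, let $M$ be symmetric, and let $\rho_0=\|A^{-1/2}MA^{-1/2}\|_2<1$. For each $k\ge0$ and $i$, let $\hat v_{k,i}$ arise from $v_k$ by undoing some of the last $J$ flips. Suppose that*

$$(Av_k+M\hat v_{k,i})_i=2v_k(i)\ \text{ if }i\equiv k\ (\mathrm{mod}\ m),\qquad|(Av_k+M\hat v_{k,i})_i|<2\ \text{ otherwise.} \tag{9}$$

*Then there is a strongly convex quadratic, with two diagonal blocks $\operatorname{diag}(A,I_J)$ and coupling arbitrarily close to $\rho_0$, with the following property. After $J$ initial updates each, two alternating threads whose reads make these omissions follow the wave forever.*

*Proof.* By (9), the greedy choice at $v_k$ is unique and the exact step leads to $v_{k+1}$. It remains to supply the $J$ flips before $v_0$, and the extra coordinates do this.

Take large numbers $\lambda_1>\dots>\lambda_J$. Let $B$ have columns $M(v_{j-J}-v_{j-J-1})/\lambda_j$ for $j=1,\dots,J$, and use the off-diagonal block
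$$\begin{pmatrix}M&B\\B^T&0\end{pmatrix}.$$
The coupling tends to $\rho_0$ as $\lambda_J\to\infty$, so the Hessian is positive definite for large $\lambda_J$. Start both blocks at $(v_0,0)$. Choose the linear term so that both block gradients initially equal $(Av_0+Mv_{-J},\,-\lambda)$.

Number each thread's updates from $-J$. The first $m$ gradient entries stay bounded independently of $\lambda$, so each thread begins by updating its extra coordinates in order. Its $j$-th step has length $\lambda_j$. That step changes the first $m$ gradient entries of the other block by $M(v_{j-J}-v_{j-J-1})$, exactly as the corresponding flip would.

Afterwards the gradient entries of the extra coordinates are $O(1/\lambda_J)$, so these coordinates are never selected again. Induction using (9) completes the proof. $\square$

**Proof to Theorem 4**

*Proof.* In (a)–(c) we verify (9). The extra coordinates of Lemma 6 are read in the same way as entry $0$.

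(a) Write $m=2d+1$. Take $A=I$ and constant lag $J=d$. Put

$$\tilde M_{ij}=\frac1m\sec\frac{\pi(i-j)}m,\qquad\Lambda=\frac1m\sum_{|l|\le d}\sec\frac{\pi l}m,\qquad M=\tilde M/\Lambda.$$

The vectors $(e^{\mathrm i\pi rj/m})_j$ for $r=1,3,\dots,2m-1$ form an orthogonal eigenbasis of $\tilde M$, with eigenvalues
$$\xi_r=\frac1m\sum_{|l|\le d}\cos\frac{\pi rl}m\sec\frac{\pi l}m.$$
We have $\xi_1=1$, and for $r\le2m-3$,
$$\xi_r+\xi_{r+2}=\frac2m\sum_{|l|\le d}\cos\frac{\pi(r+1)l}m=0.$$
So all eigenvalues are $\pm1$, and $\rho_0=1/\Lambda<1$. Since $\cos(\pi l/m)\le\pi(m-2|l|)/(2m)$,

$$\Lambda>\frac4\pi\Big(1+\frac13+\dots+\frac1{m-2}\Big)\ge\frac2\pi\ln m.$$

Both the secant and the wave change sign under a shift by $m$, so
$$(\tilde Mv_{k-d})_i=\frac1m\sum_{|l|\le d}\sec\frac{\pi(i-k-l)}m.$$
The absolute values of the terms sum to $\Lambda$. If $i\equiv k$, all terms have the sign $v_k(i)$. Otherwise both signs occur. This proves (9). Finally, $T=2d+1=m$, $R=1$ and $\kappa=m+d$.

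(b) Let $\sigma_i=(-1)^i$, so that $\sigma^T\mathbf 1=1$. Take

$$A=\tfrac12(I+\sigma\sigma^T),\qquad M=\frac{\sigma\mathbf 1^T+\mathbf 1\sigma^T}m-\frac{\mathbf 1\mathbf 1^T}{m^2}.$$

If $u^TAu=1$, then $|\sigma^Tu|\le\sqrt2$ and $|\mathbf 1^Tu|\le\sqrt{2m}$. Hence $\rho_0\le4/\sqrt m+2/m<5/\sqrt m\le1$.

We have $\sigma^Tv_k=\sigma_k$ for $0\le k<m$. It follows that $|(Av_k)_i|\le1$ always, and that $(Av_k)_i=v_k(i)$ when $i\equiv k$. Also $M\mathbf 1=\sigma$, while for $v_k\ne\pm\mathbf 1$,
$$|(Mv_k)_i|\le\frac{m-2}m+\frac1m+\frac{m-2}{m^2}<1.$$

Read entry $i$ with lag $i$ if $i$ is even, and with lag $i+m$ if $i$ is odd. The state seen by entry $i$ is $\sigma_iv_k(i)\mathbf 1$ when $i\equiv k$, and differs from $\pm\mathbf 1$ otherwise. This proves (9).

The lags are constant in time and at most $J=2m-2$. So delivery is ordered, $T\le4m$, and $R=2m$ is admissible. Since $A\succeq I/2$ and each block has at most $3m$ coordinates, $\kappa\le6m$.

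(c) Let $\mathsf H$ be the symmetric Sylvester–Hadamard matrix of order $m$. Take $A=I$, $M=\mathsf H/m$ and $J=m$, so that $\rho_0=1/\sqrt m<2/\sqrt{2m+1}$.

The last $m$ flips concern distinct entries, so undoing a subset of them can produce any sign vector. With $i'=k\bmod m$, let all entries read $\hat v_k=v_k(i')\mathsf He_{i'}$. Then $M\hat v_k=v_k(i')e_{i'}$, which proves (9).

(d) Write $m=2d+1$. Let $\phi(j)=\cos(\pi j/m)$ if $m\mid j$, and $\phi(j)=\frac12\cos(\pi j/m)$ otherwise. The matrix $A=(\phi(i-j))$ has unit diagonal and satisfies $A\succeq I/2$, so $\kappa\le2m$. Put

$$\frac1\rho=\sum_{|j|\le d}\phi(j)=\frac12+\frac1{2\sin(\pi/2m)},\qquad f(x)=\frac12x^T\begin{pmatrix}A&\rho A\\\rho A&A\end{pmatrix}x.$$

The coupling is $\rho<\min\{1,\pi/m\}$, and $x^*=0$.

Start both blocks at $e_0$ and use constant lag $d$. Both threads then have the same state $y_k$ after $k$ updates. Set $y_k=e_0$ for $k<0$, and define
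$$a_l=(-1)^{\lfloor l/m\rfloor}y_{l+1}(l\bmod m).$$

Cyclic update $k\ge0$ makes entry $k\bmod m$ of $Ay_{k+1}+\rho Ay_{k-d}$ vanish. Since $\phi(j+m)=-\phi(j)$, this reads

$$\sum_{j=0}^{m+d}\alpha_ja_{k-j}=0,\qquad\alpha_j=\phi(j)\big(\mathbb 1[j<m]+\rho\,\mathbb 1[j>d]\big).$$

Here $\sum_j\alpha_j=1-\rho\sum_{|j|\le d}\phi(j)=0$. Therefore the quantity
$$I_k=\sum_{j=0}^{m+d-1}(\alpha_0+\dots+\alpha_j)\,a_{k-j}$$
satisfies $I_k=I_{k-1}$ for all $k\ge0$.

The only nonzero term of $I_{-1}$ comes from $a_{-m}=-1$. Thus
$$I_k=I_{-1}=\sum_{j=m}^{m+d}\alpha_j=-\rho\sum_{j=0}^d\phi(j)\ne0$$
for all $k\ge0$, and $y_k$ does not tend to $0$. $\square$
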